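# What principal component additive models can explain in a stationary Gaussian signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional semiparametric additive models describe the effect of a curve by a sum of functions of its principal component scores. We ask which time-averaged features of a stationary signal, such as its power in a frequency band, these models can represent. We consider a Gaussian signal whose spectral density $s$ is smooth with isolated critical points, use the population scores, and let the observation window grow. The model retains the linear part of a feature and loses all Hermite terms of order three or more. It retains a quadratic feature exactly when the weight given to each frequency is a function of $s$. The worst limiting proportion of variance explained among quadratic features is one if $s$ is nonincreasing on the positive half-line, and zero otherwise. Under a nonresonance condition we compute the limiting loss for every feature, by finding the law with which the eigenfunctions divide their energy among frequencies. For single-peaked, geometrically symmetric band-pass spectra, the model explains between 29% and 50% of the variance of the power below the peak. An additive model in cosine coefficients explains all of it.

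*MSC:* 62G08, 62M15, 47B35

*Keywords:* Functional additive model; Functional principal component analysis; Stationary process; Wiener–Hopf operator

## 1. Introduction

Functional principal component (FPC) scores are a standard way to bring a random curve into a regression. Müller and Yao [11] modeled a scalar response as a sum of smooth functions of the scores, and Zhu et al. [20] added component selection. Sang et al. [13] included scalar covariates and called the result a functional semiparametric additive model (FSAM). Wong et al. [17] developed estimation theory for a multivariate version. The theory in these papers takes additivity in the scores as given.

One application in [13] suggests examining that assumption. There, an index of attention deficit hyperactivity disorder is predicted from filtered resting-state brain signals. Such a signal has no natural time origin. It is usually summarized by averages over time, in particular by measures of its power in a frequency band [19]. This leads to our question: *which time averages of a stationary signal are additive in its FPC scores, and how much is lost for the others?*

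For band powers the answer may seem clear. The model has been called frequency-additive [16], in contrast with the time-additive model of [10]. Moreover, on a long window the covariance operator is approximately diagonal in a sinusoidal basis [9,15]. If the scores behaved like cosine coefficients, a band power would be a sum of squared scores. However, approximate diagonalization does not identify individual eigenfunctions, and an additive model depends on the individual eigenfunctions.

The relevant spectral theory is that of truncated Wiener–Hopf operators and Toeplitz matrices. For rational spectra, Youla [18] expressed the eigenfunctions as finite sums of exponentials. Asymptotics in the bulk of the spectrum were obtained in [4,7] for symbols with only two intervals of monotonicity, which in our setting means a monotone spectral density. The preprint [21] treats the dominant eigenvectors for symbols with several maxima. On a half-line, Rosenblum [12] constructed generalized eigenfunctions of any multiplicity; see also [14]. We are not aware of earlier results on how bulk eigenfunctions on a finite window distribute their energy among several frequencies. Our treatment of this problem adapts the torus-averaging method that Barra and Gaspard [2] introduced for quantum graphs, as developed in [3,6].

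We make three contributions, all for Gaussian signals with a smooth spectral density and for population scores. We characterize the time averages that an FSAM can represent on a long window. We then prove an all-or-nothing law: any departure from a monotone spectrum makes some difference of band powers almost invisible to the model. Finally, under a nonresonance condition, we obtain the exact limiting loss. It has an elementary form when the spectrum has one peak.

Section 2 describes the model and the features. Section 3 states the asymptotic results. Section 4 applies them to band-pass signals, scalar covariates and the choice of basis, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Model and features

### 2.1. Functional semiparametric additive model

Write $\hat f(\omega)=\int f(t)e^{\mathrm i\omega t}dt$. Let $X(t)$, $t\in\mathbb R$, be a centered stationary Gaussian process with covariance function $\gamma$ and spectral density $s=\hat\gamma$. It is observed on $[0,T]$.

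Let $(\lambda_k,\psi_k)$ be the eigenvalues and real orthonormal eigenfunctions of the operator with kernel $\gamma(t-u)$ on $L^2[0,T]$. They depend on $T$. Any choice is allowed within a multiple eigenspace. The scores are $\xi_k=\int_0^TX\psi_k$, and the variables $\eta_k=\xi_k/\sqrt{\lambda_k}$ are independent standard normal. With $\zeta_k=\Phi(\eta_k)$ and scalar covariates $\boldsymbol z$, the model of [13] is

$$\mathrm E(Y\mid X,\boldsymbol z)=b+\sum_{k=1}^df_k(\zeta_k)+\boldsymbol z^\top\boldsymbol\alpha. \tag{1}$$

Let $\mathcal A_T$ be the mean-square closure of all variables $b+\sum_{k\le d}f_k(\zeta_k)$, with $d$ arbitrary and $f_k\in L^2[0,1]$. Let $\Pi_T$ be the orthogonal projection onto $\mathcal A_T$. Truncating, smoothing or selecting components can only increase the approximation error of $\Pi_T$.

### 2.2. Time-averaged features

Let $U(t)\in\mathbb R^r$ be the output of $r$ linear filters applied to $X$. Their transfer functions form a vector $H(\omega)$ with $H(-\omega)=\overline{H(\omega)}$. We require $H$ to be bounded, and continuous except at finitely many nonzero frequencies. Delays and ideal band-pass filters are examples. After a linear change of filters, $U(0)$ is standard normal.

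A *feature* is a variable

$$M_T=T^{-1/2}\int_0^TF\{U(t)\}\,dt,\qquad \mathrm EF\{U(0)\}=0,\quad \mathrm EF\{U(0)\}^2<\infty,$$

where $F$ and $H$ do not depend on $T$. Split the Hermite expansion of $F$ as

$$F(u)=\beta^\top u+(u^\top Au-\operatorname{tr}A)+F_{\ge3}(u),$$

with $A$ symmetric. The real even function $a=H^*AH$ is the *spectral weight* of the feature. Define

$$\sigma_1^2=s(0)\{\beta^\top H(0)\}^2,\qquad \sigma_2^2=\frac1\pi\int_{\mathbb R}a^2s^2\,d\omega,\qquad \sigma_3^2=\int_{\mathbb R}\operatorname{cov}[F_{\ge3}\{U(0)\},F_{\ge3}\{U(t)\}]\,dt.$$

Under the assumptions below, $\operatorname{var}(M_T)\to\sigma_1^2+\sigma_2^2+\sigma_3^2$.

The feature is *quadratic* if $\beta=0$ and $F_{\ge3}=0$. Every bounded even $a$ with finitely many discontinuities, none at zero, is the weight of a quadratic feature: subtract the output powers of the filters $\sqrt{a_+}$ and $\sqrt{a_-}$. When $a$ is an indicator, the feature is a centered band power.

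The loss and the proportion of variance explained are

$$\ell_T=\operatorname{var}(M_T-\Pi_TM_T),\qquad R_T^2=1-\ell_T/\operatorname{var}(M_T).$$

### 2.3. Frequencies with equal power

Suppose that $s$ is continuously differentiable and vanishes at infinity. A level $\lambda\in(0,\max s)$ is *regular* if $s'\neq0$ wherever $s=\lambda$. Let $\Lambda$ be the set of regular levels. A nondegenerate compact interval in $\Lambda$ is called a regular interval.

For $\lambda\in\Lambda$, let $\omega_1<\dots<\omega_m$ be the positive solutions of $s(\omega)=\lambda$. The number $m$ is constant on a regular interval. Put

$$v_j=\frac1{|s'(\omega_j)|},\qquad w_j=(-1)^{m-j}\omega_j,\qquad \mu_j=2w_j\prod_{l\ne j}\frac{w_j+w_l}{w_j-w_l}.$$

Then $s'(w_j)=-1/v_j$, so $dw_j/d\lambda=-v_j$. Also $\mu_j>0$, because exactly $m-j$ factors in the product are negative. Define the $m\times m$ matrices

$$S=\left(\frac{\sqrt{\mu_j\mu_l}}{w_j+w_l}\right)_{j,l},\qquad W(\lambda,\theta)=\operatorname{diag}(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_m})\,S. \tag{2}$$

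Lemma 1 shows that $S$ is orthogonal. It describes how the end of the window reflects one frequency into the others. For a nonzero $x\in\mathbb C^m$, let

$$\tau(x)=\sum_jv_j|x_j|^2,\qquad q_j(x)=v_j|x_j|^2/\tau(x).$$

Let $\Theta$ be uniform on $[0,2\pi)^m$. The symbol $\mathrm E\sum_x$ denotes the expected sum over an orthonormal eigenbasis of $W(\lambda,\Theta)$, whose spectrum is almost surely simple.

## 3. Asymptotic properties

We use the following conditions.

**(A.1)** The density $s$ is integrable, twice continuously differentiable and not identically zero, and $s'\in L^2(\mathbb R)$.

**(A.2)** For each $\epsilon>0$, $s$ has finitely many critical points in $\{s\ge\epsilon\}$.

**(A.3)** For almost every $\lambda\in\Lambda$, the numbers $v_1(\lambda),\dots,v_m(\lambda)$ are linearly independent over the rationals.

Condition (A.1) implies that $s$ is bounded and vanishes at infinity, and that $(1+|t|)\gamma\in L^2$. Conditions (A.1)–(A.2) hold for every stationary continuous-time autoregressive moving average process. They also allow $s$ to vanish outside a band. The nonresonance condition (A.3) is used only for exact limits.

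We say that *$a$ is a function of $s$* if $a=g(s)$ almost everywhere on $\{s>0\}$ for some $g$. All limits are as $T\to\infty$.

**Theorem 1.** *Assume (A.1)–(A.2). For every feature, $\liminf\ell_T\ge\sigma_3^2$.*

*(i) If $a$ is a function of $s$, then $\ell_T\to\sigma_3^2$.*

*(ii) If $a$ is not a function of $s$, then $\liminf\ell_T>\sigma_3^2$.*

Thus $\ell_T\to0$ if and only if $\sigma_3=0$ and $a$ is a function of $s$. For a time-additive feature $T^{-1/2}\int_0^TF\{X(t)\}dt$, the weight $a$ is constant. The model then keeps exactly the first two Hermite terms of $F$, however flexible the $f_k$ are.

**Theorem 2.** *Assume (A.1)–(A.2).*

*(i) If $s$ is nonincreasing on $[0,\infty)$, then $R_T^2\to1$ for every quadratic feature with $\sigma_2>0$.*

*(ii) Otherwise, for every $\epsilon>0$ there is a quadratic feature with $\sigma_2>0$, and with a continuous compactly supported weight, such that $\limsup R_T^2\le\epsilon$.*

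The next theorem gives the size of the loss.

**Theorem 3.** *Assume (A.1)–(A.3). For every feature, $\ell_T\to\sigma_3^2+L(a)$, where*

$$L(a)=\frac2\pi\int_\Lambda\lambda^2\sum_{j<l}v_jv_l\,\kappa_{jl}\,\{a(\omega_j)-a(\omega_l)\}^2\,d\lambda,\qquad \kappa_{jl}=\mathrm E\sum_x\frac{|x_j|^2|x_l|^2}{\tau(x)}. \tag{3}$$

*At levels with $m=2$,*

$$\kappa_{12}=\left\{(v_1\omega_1+v_2\omega_2)\left(\frac{v_1}{\omega_1}+\frac{v_2}{\omega_2}\right)\right\}^{-1/2}. \tag{4}$$

**Corollary 1.** *Suppose that $s$ satisfies (A.1), is real analytic on $\mathbb R$, and has $m\le2$ at every regular level. Then (A.2)–(A.3) hold, and the limiting loss is given by (3)–(4).*

These results rest on a description of the eigenfunctions.

**Theorem 4.** *Assume (A.1)–(A.2), and let $I$ be a regular interval.*

*(i) There are $c,C>0$ with the following property for all large $T$. Whenever $\lambda_k\in I$, there are a probability vector $q_k$ and phases $\phi_{kj}$ such that*

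$$\Big\|\psi_k-\sum_{j=1}^m\sqrt{2q_{kj}/T}\,\cos\{\omega_j(\lambda_k)t+\phi_{kj}\}\Big\|_{L^2[0,T]}\le CT^{-1/2},$$

*and more than half of the entries of $q_k$ exceed $c$.*

*(ii) If (A.3) also holds, then for every continuous $\Psi$,*

$$\frac1T\sum_{\lambda_k\in I}\Psi(\lambda_k,q_k)\longrightarrow\mathcal L(\Psi):=\frac1\pi\int_I\mathrm E\sum_x\tau(x)\,\Psi\{\lambda,q(x)\}\,d\lambda.$$

So when $m\ge2$, no eigenfunction with eigenvalue in $I$ is close to a single sinusoid. The limit law at a level depends on $s$ only through the frequencies on that level and the slopes there.

## 4. Applications

### 4.1. Band-pass signals

Many band-pass spectra are symmetric about their peak on a logarithmic frequency scale. An example is white noise passed through a Butterworth filter of any order $N$, for which

$$s(\omega)=\big[1+\{(\omega^2-\omega_0^2)/(c\omega)\}^{2N}\big]^{-1}.$$

**Corollary 2.** *Assume (A.1). Suppose that $s(\omega)=s(\omega_0^2/\omega)$ for $\omega>0$, and that $s'>0$ on $(0,\omega_0)\cap\{s>0\}$. For the power in the band $|\omega|<\omega_0$,*

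$$R_T^2\longrightarrow1-\frac{\int_0^{\omega_0}s(\omega)^2\{2+2(\omega/\omega_0)^4\}^{-1/2}\,d\omega}{\int_0^{\omega_0}s(\omega)^2\,d\omega}\ \in\ \Big(1-\frac1{\sqrt2},\ \frac12\Big).$$

More than half of the variance of this feature is therefore lost, whatever the order or bandwidth of the filter.

### 4.2. Scalar covariates

The lost part of a feature is attributed to any scalar covariate that is correlated with it.

**Corollary 3.** *Assume (A.1)–(A.2). Let $Y=M_T+\boldsymbol z^\top\boldsymbol\alpha+\varepsilon$ and $\boldsymbol z=\boldsymbol cM_T+\boldsymbol e$. Here $X,\boldsymbol e,\varepsilon$ are independent, $\boldsymbol e$ and $\varepsilon$ are centered and square integrable, and $\Sigma=\operatorname{var}(\boldsymbol e)$ is nonsingular. The population least squares coefficient of $\boldsymbol z$ in (1), with the additive part ranging over $\mathcal A_T$, is*

$$\boldsymbol\alpha+\frac{\ell_T\,\Sigma^{-1}\boldsymbol c}{1+\ell_T\,\boldsymbol c^\top\Sigma^{-1}\boldsymbol c}.$$

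*If $\boldsymbol c\ne0$, the bias tends to zero if and only if $\sigma_3=0$ and $a$ is a function of $s$.*

### 4.3. Cosine coefficients

For quadratic features, the loss is caused by the choice of basis. It is not caused by additivity or by the finite window.

**Proposition 1.** *Assume (A.1). For every quadratic feature, the mean-square distance from $M_T$ to the closed space of additive functions of $\int_0^TX(t)\cos(\pi nt/T)dt$, $n\ge0$, tends to zero.*

## 5. Conclusions and discussions

For stationary Gaussian signals satisfying (A.1)–(A.2), additivity in FPC scores matches additivity in frequency for all quadratic features exactly when the spectrum is monotone. Principal components sort frequencies by their power, and the ends of the window mix frequencies whose power is equal. The resulting approximation error cannot be removed by retaining more scores or observing more subjects. When band powers are expected to matter, Proposition 1 supports using cosine coefficients in place of the scores.

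Our results concern population scores of one continuously observed Gaussian signal. We have not treated estimated eigenfunctions, discrete sampling, or non-Gaussian or multivariate signals, so we draw no conclusion about the particular data in [13]. When (A.3) fails, as for a peak that is exactly symmetric on the linear frequency scale, Theorems 1 and 2 still apply. In that case we do not claim that $\ell_T$ converges for every feature.

## Appendix A. Proofs

Throughout, $I$ is a regular interval. Constants $c,C$ and remainder terms are uniform over levels in $I$ and over the corresponding eigenfunctions. Eigenfunctions are extended by zero outside $[0,T]$.

Under (A.1)–(A.2), there are finitely many nonregular levels above any positive number. Each positive level has a finite preimage, by Rolle's theorem. Hence, for even integrable $g$,

$$\int_{\{s>0\}}g\,d\omega=2\int_\Lambda\sum_jv_j\,g(\omega_j)\,d\lambda. \tag{5}$$

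### A.1. Individual eigenfunctions

Put $P(\omega)=\prod_j(\omega-w_j)$. For a complex polynomial $p$ of degree less than $m$, define $y(p)\in\mathbb C^m$ by

$$y_j(p)=\mathrm i^{m-1}p(w_j)\big/\{P'(w_j)\sqrt{\mu_j}\}.$$

**Lemma 1.**

*(a) We have $y\{p(-\,\cdot)\}=(-1)^{m-1}Sy(p)$. The matrix $S$ is symmetric and orthogonal, and all its square submatrices are nonsingular.*

*(b) If $\|x\|=1$, $Sx=\bar x$ and $J\subset\{1,\dots,m\}$ has $|J|\le m/2$, then $\|x_{J^c}\|\ge c$.*

*(c) For each regular $\lambda$, the matrix $W(\lambda,\Theta)^2$ almost surely has simple spectrum.*

*Proof.* (a) Evaluate the Lagrange formula

$$p(\omega)=P(\omega)\sum_l\frac{p(w_l)}{P'(w_l)(\omega-w_l)}$$

at $-w_j$, and use $P(-w_j)=(-1)^m\mu_jP'(w_j)$. This gives the identity. The map $p\mapsto y(p)$ is bijective and reflection is an involution, so $S^2$ is the identity. As $S$ is real and symmetric, it is orthogonal. Its square submatrices are nonsingular by Cauchy's determinant formula.

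(b) The block $S_{J^c,J}$ has full column rank by (a). Its least singular value is therefore at least some $c'>0$ on $I$. Hence $\|x_{J^c}\|=\|(Sx)_{J^c}\|\ge c'\|x_J\|-\|x_{J^c}\|$, which proves the claim.

(c) The discriminant of $(DS)^2$ is a polynomial in the entries of the diagonal matrix $D$. We show that it is nonzero by the scaling device of [8]. Take $D=\operatorname{diag}(u,u^2,\dots,u^m)$ and let $u\downarrow0$. The $j$th elementary symmetric function of the eigenvalues of $DS$ is $u^{j(j+1)/2}\{\det S_{[j]}+O(u)\}$, where $S_{[j]}$ is the leading $j\times j$ block. These minors are nonzero, so by the Newton polygon the eigenvalues have exact orders $u,u^2,\dots,u^m$. Their squares are distinct for small $u$. Finally, a nonzero polynomial vanishes only on a null subset of the torus. ∎

**Lemma 2.** *There are continuous real functions $\varphi_j$ and continuous unimodular functions $\rho_j$ on $I$ with the following property. Put $\theta_T(\lambda)=Tw(\lambda)+\varphi(\lambda)$ and $W_T(\lambda)=W\{\lambda,\theta_T(\lambda)\}$. For large $T$, each $\lambda_k\in I$ has a unit vector $x_k\in\mathbb C^m$ such that*

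$$Sx_k=\bar x_k,\qquad \|W_T(\lambda_k)^2x_k-x_k\|\le CT^{-1/2}, \tag{6}$$

*and*

$$\Big\|\psi_k-\Big\{\frac2{T\tau(x_k)}\Big\}^{1/2}\operatorname{Re}\sum_j\rho_j\sqrt{v_j}\,x_{kj}\,e^{-\mathrm iw_jt}\Big\|_{L^2[0,T]}\le CT^{-1/2}. \tag{7}$$

*All functions of the level are evaluated at $\lambda_k$.*

*Proof. Step 1: Wiener–Hopf factorization.* Let $\mathcal W=\{\hat f:(1+|t|)f\in L^2\}$. This is the first-order Sobolev space, and it is a Banach algebra up to equivalence of norms. Put

$$Q(\omega)=\prod_j(\omega^2-\omega_j^2),\qquad D_\lambda(\omega)=\{\lambda-s(\omega)\}(1+\omega^2)^m/Q(\omega).$$

The function $D_\lambda$ is even and positive, and tends to $\lambda$ at infinity. Near each zero $w$ of $Q$ we have

$$\frac{\lambda-s(\omega)}{\omega-w}=-\int_0^1s'\{w+u(\omega-w)\}\,du.$$

Together with (A.1), this shows that $\lambda\mapsto\log(D_\lambda/\lambda)$ is continuous from $I$ to $\mathcal W$.

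Write $\log(D_\lambda/\lambda)=\hat f$, where $f$ is real and even. Let $b=\sqrt\lambda\exp(\widehat{f1_{t>0}})$ and $B=b/(1-\mathrm i\omega)^m$. Then

$$\lambda-s=Q|B|^2,\qquad B(-\omega)=\overline{B(\omega)}.$$

Both $b$ and $1/b$ depend continuously on $\lambda$ in $\mathbb C\oplus\mathcal W$. Each is a constant plus the transform of a real function supported on $[0,\infty)$. In particular, $1/\bar b=\lambda^{-1/2}+\hat\chi$, where $\chi$ is supported on $(-\infty,0]$ and

$$\|(1+|t|)\chi\|_2\le C,\qquad \int_{|t|>T}|\chi|\le CT^{-1/2}. \tag{8}$$

Choose $\varphi_j$ continuously so that $e^{\mathrm i\varphi_j}=B(w_j)/\overline{B(w_j)}$.

*Step 2: the ends of the window.* Write $\psi=\psi_k$ and $\lambda=\lambda_k$. The reflected function $\psi(T-\cdot)$ is an eigenfunction with the same eigenvalue. Define

$$h_1=-(\gamma*\psi)1_{t<0},\qquad h_2=-\{\gamma*\psi(T-\cdot)\}1_{t<0}.$$

Both are integrable. The eigenvalue equation says that $\lambda\psi-\gamma*\psi=h_1+h_2(T-\cdot)$, so

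$$(\lambda-s)\hat\psi(\omega)=\hat h_1(\omega)+e^{\mathrm i\omega T}\hat h_2(-\omega). \tag{9}$$

Divide (9) by $\bar b$, invert the transform, and restrict to $t<0$.

The left side before inversion is $Q(1+\omega^2)^{-m}b\hat\psi$, and $b\hat\psi$ is the transform of an integrable real function supported on $[0,\infty)$. By partial fractions, the kernel of $Q(1+\omega^2)^{-m}$ on $t<0$ is $e^t$ times a real polynomial of degree less than $m$. The restricted left side therefore has the same form. Its transform is $p_1(\omega)/(1+\mathrm i\omega)^m$, where $\deg p_1<m$ and $p_1(-\omega)=\overline{p_1(\omega)}$.

On the right side, the inverse transform of $\hat h_1/\bar b$ is already supported on $t\le0$. We obtain

$$\hat h_1=\bar Bp_1-\bar b\,\hat e_1,\qquad e_1(t)=1_{t<0}\int_T^\infty\chi(t-u)\,h_2(T-u)\,du.$$

In this integral $|t-u|\ge\max(T,|t|)$. Thus (8) gives

$$\|e_1\|_1\le CT^{-1/2}\|h_2\|_1,\qquad \|(1+|t|)e_1\|_2\le C\|h_2\|_1.$$

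The same argument with the indices exchanged defines $p_2$. Put $N=\|y(p_1)\|+\|y(p_2)\|$. Then

$$\|h_1\|_1+\|h_2\|_1\le CN+CT^{-1/2}(\|h_1\|_1+\|h_2\|_1).$$

For large $T$, it follows that

$$\|\hat h_n-\bar Bp_n\|_\infty\le CNT^{-1/2},\qquad \|\hat h_n\|_{\mathcal W}\le CN,\qquad n=1,2. \tag{10}$$

In particular $N>0$, since otherwise (9) would give $\psi=0$.

*Step 3: proof of (6).* At each zero $w$ of $Q$, equation (9) gives

$$\hat h_1(w)+e^{\mathrm iwT}\hat h_2(-w)=0. \tag{11}$$

Apply this at $w_j$ and $-w_j$, and use (10) and Lemma 1(a). Up to errors $O(NT^{-1/2})$,

$$y(p_1)=(-1)^mW_Ty(p_2),\qquad y(p_2)=(-1)^mW_Ty(p_1).$$

Writing $y=y(p_1)$, we obtain $N\le C\|y\|$ and $W_T^2y=y+O(\|y\|T^{-1/2})$. The symmetry $p_1(-\omega)=\overline{p_1(\omega)}$ and Lemma 1(a) give $Sy=\bar y$. Thus $x_k=y/\|y\|$ satisfies (6).

*Step 4: proof of (7).* Because $s$ is twice continuously differentiable,

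$$\frac1{\lambda-s(\omega)}=-\sum_{Q(w)=0}\frac1{s'(w)(\omega-w)}+O(1)$$

uniformly in $\omega$. By (11), for each zero $w$ the right side of (9) equals

$$\hat h_1(w)\{1-e^{\mathrm i(\omega-w)T}\}+\{\hat h_1(\omega)-\hat h_1(w)\}+e^{\mathrm i\omega T}\{\hat h_2(-\omega)-\hat h_2(-w)\}.$$

After division by $\omega-w$, the last two terms have $L^2$ norm $O(N)$, by Hardy's inequality and (10). The first becomes the transform of $-\mathrm i\hat h_1(w)e^{-\mathrm iwt}1_{[0,T]}$. Hence

$$\psi=\sum_{Q(w)=0}\frac{\mathrm i\,\hat h_1(w)}{s'(w)}e^{-\mathrm iwt}1_{[0,T]}+O_{L^2}(N).$$

By (10), replacing $\hat h_1(w)$ with $\overline{B(w)}p_1(w)$ costs another $O_{L^2}(N)$. The terms for $w$ and $-w$ are complex conjugates.

Next, $Q'(w_j)=\mu_jP'(w_j)^2$, and differentiating $\lambda-s=Q|B|^2$ gives $v_j|B(w_j)|^2Q'(w_j)=1$. Therefore

$$\rho_j=-\mathrm i^{2-m}\sqrt{v_j\mu_j}\;\overline{B(w_j)}\,P'(w_j)$$

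is unimodular, and on $[0,T]$,

$$\psi=2\operatorname{Re}\sum_j\rho_j\sqrt{v_j}\,y_je^{-\mathrm iw_jt}+O_{L^2}(\|y\|).$$

The main term has squared norm $2T\tau(y)+O(\|y\|^2)$. Since $\|\psi\|_2=1$, we find $\|y\|=\{2T\tau(x_k)\}^{-1/2}\{1+O(T^{-1/2})\}$. This proves (7). ∎

From now on, $q_k=q(x_k)$ and $\tau_k=\tau(x_k)$. **Theorem 4(i)** follows from (7) and Lemma 1(b), taking $J$ to index the $\lfloor m/2\rfloor$ coordinates of $x_k$ with largest modulus.

We also record a consequence of (7). Let $g$ be bounded, satisfy $g(-\omega)=\overline{g(\omega)}$, and be continuous at every point of $s^{-1}(I)$. The squared transform of $T^{-1/2}e^{-\mathrm iwt}1_{[0,T]}$ is a Fejér kernel centered at $w$. Hence the inverse transform of $g\hat\psi_k$ is

$$\Big(\frac2{T\tau_k}\Big)^{1/2}\operatorname{Re}\sum_jg(w_j)\rho_j\sqrt{v_j}\,x_{kj}e^{-\mathrm iw_jt}1_{[0,T]}+o_{L^2}(1). \tag{12}$$

### A.2. Averages over the scores

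The next lemma is a form of Szegő's theorem [9]. The number of eigenvalues in $I$ is $O(T)$, because $\sum_k\lambda_k=T\gamma(0)$.

**Lemma 3.** *For every continuous $g$ on $I$ and every $j$,*

$$\frac1T\sum_{\lambda_k\in I}g(\lambda_k)\,q_{kj}\longrightarrow\frac1\pi\int_Ig\,v_j\,d\lambda.$$

*Proof.* Let $\nu_k(d\omega)=|\hat\psi_k|^2d\omega/(2\pi)$, and define the measure $\Upsilon_T=T^{-1}\sum_k\lambda_k\,\delta_{\lambda_k}\otimes\nu_k$ on pairs $(\lambda,\omega)$. By Mercer's theorem, its $\omega$-marginal has as density the Fejér mean of $s/(2\pi)$. This converges to $s/(2\pi)$ in $L^1$. By Parseval's identity and Bessel's inequality,

$$\int\{s(\omega)-\lambda\}^2d\Upsilon_T=\frac1T\sum_k\lambda_k\|(\gamma*\psi_k)1_{[0,T]^c}\|_2^2\le\frac{\|s\|_\infty}T\int\min(|t|,T)\,\gamma(t)^2dt\to0.$$

So $\Upsilon_T$ converges weakly to the image of $s\,d\omega/(2\pi)$ under $\omega\mapsto(s(\omega),\omega)$.

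Choose a bounded continuous even $h$ that equals one on $\omega_j(I)$ and zero on $\omega_l(I)$ for $l\neq j$. By (12), $\int h\,d\nu_k=q_{kj}+o(1)$. Now integrate $1_I(\lambda)g(\lambda)h(\omega)/\lambda$, whose discontinuities are null for the limit measure, and use (5). ∎

Fix a feature. Call $K$ *admissible* if it is a finite union of regular intervals and $H$ is continuous at every point of $s^{-1}(K)$. Put

$$\delta(K)=\frac1{2\pi}\int_{\{s\notin K\}}\|H\|^2s\,d\omega.$$

This can be made arbitrarily small by enlarging $K$. For $\lambda_k\in K$, write $a_{kj}=a\{\omega_j(\lambda_k)\}$ and $\bar a_k=\sum_jq_{kj}a_{kj}$. Define

$$L_T(K)=\frac2T\sum_{\lambda_k\in K}\lambda_k^2\sum_{j<l}q_{kj}q_{kl}(a_{kj}-a_{kl})^2.$$

**Lemma 4.** *We have $\operatorname{var}(M_T)\to\sigma_1^2+\sigma_2^2+\sigma_3^2$. There is a constant $C_0$, independent of the admissible set $K$, such that*

$$\limsup\Big|\operatorname{var}(\Pi_TM_T)-\sigma_1^2-\frac2T\sum_{\lambda_k\in K}\lambda_k^2\bar a_k^2\Big|\le C_0\,\delta(K), \tag{13}$$

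$$\limsup\big|\ell_T-\sigma_3^2-L_T(K)\big|\le C_0\,\delta(K). \tag{14}$$

*Proof.* Let $F_n$ be the Hermite component of $F$ of order $n$, and let $\|F_n\|$ be its Gaussian $L^2$ norm. The constant and the normalized Hermite polynomials $\mathrm{He}_n(\eta_k)/\sqrt{n!}$ form an orthonormal basis of $\mathcal A_T$. Thus $\Pi_T$ preserves Hermite order, and the orders can be treated separately.

By Fejér's theorem, the first-order part of $M_T$ differs by $o(1)$ in mean square from $\beta^\top H(0)\,T^{-1/2}\int_0^TX$. This variable belongs to $\mathcal A_T$, and its variance tends to $\sigma_1^2$.

The matrix covariance function $\Gamma$ of $U$ has transform $HH^*s$. It is therefore square integrable, and $\|\Gamma(t)\|_{\rm op}\le1$. As in [1,5], Mehler's formula gives

$$|\operatorname{cov}[F_n\{U(0)\},F_n\{U(t)\}]|\le\|\Gamma(t)\|_{\rm op}^n\|F_n\|^2.$$

Dominated convergence now gives the limiting variances for orders at least two. For order two the covariance is $2\operatorname{tr}(A\Gamma A\Gamma^\top)$, whose integral is $\sigma_2^2$ by Parseval's identity.

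To study the projection, let $u_k(t)=\mathrm E\{U(t)\eta_k\}$ and $E_k=\int_0^T\|u_k\|^2$. We have $\hat u_k=Hs\hat\psi_k/\sqrt{\lambda_k}$ and $\int s\,d\nu_k=\lambda_k$. These identities and Bessel's inequality give

$$E_k\le\|H\|_\infty^2\|s\|_\infty,\qquad \|u_k(t)\|\le1,\qquad \sum_k\|u_k(t)\|^2\le r.$$

For $\lambda_k\in K$, apply (12) to the components of $Hs$. This yields

$$E_k=\lambda_k\sum_jq_{kj}\|H(\omega_j)\|^2+o(1),\qquad \int_0^Tu_k^\top Au_k=\lambda_k\bar a_k+o(1). \tag{15}$$

It also writes $u_k$ as a function bounded by $O(T^{-1/2})$ plus a remainder $e_k$ with $\|e_k\|_2=o(1)$. Since $\|u_k(t)\|\le1$,

$$\int_0^T\|u_k\|^3\le O(T^{-1/2})E_k+\|e_k\|_2E_k^{1/2}=o(1). \tag{16}$$

The normalization of $U$ gives $(2\pi)^{-1}\int\|H\|^2s=r$. Hence (15), Lemma 3 and (5) show that $T^{-1}\sum_{\lambda_k\in K}E_k\to r-\delta(K)$. Consequently,

$$\limsup\frac1T\sum_{\lambda_k\notin K}E_k\le\delta(K). \tag{17}$$

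By Mehler's formula again, the coefficient of $\mathrm{He}_n(\eta_k)/\sqrt{n!}$ in $F_n\{U(t)\}$ has modulus at most $\|F_n\|\,\|u_k(t)\|^n$. For $n=2$ it equals $\sqrt2\,u_k^\top Au_k$. The second-order part of $\Pi_TM_T$ therefore has variance

$$\frac2T\sum_k\Big(\int_0^Tu_k^\top Au_k\Big)^2,$$

and all higher orders together have variance at most

$$\frac{\|F\|^2}T\sum_k\Big(\int_0^T\|u_k\|^3\Big)^2.$$

In both sums the $k$th term is at most a constant times $E_k$, with a constant depending only on $F,H,s$. Thus (15)–(17) prove (13).

Finally, Lemma 3 and (5) give

$$\frac2T\sum_{\lambda_k\in K}\lambda_k^2\sum_jq_{kj}a_{kj}^2\to\frac1\pi\int_{\{s\in K\}}a^2s^2\,d\omega=\sigma_2^2-O\{\delta(K)\}.$$

Subtract (13) and use $\sum_jq_{kj}a_{kj}^2-\bar a_k^2=\sum_{j<l}q_{kj}q_{kl}(a_{kj}-a_{kl})^2$. This proves (14). ∎

### A.3. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Since $L_T(K)\ge0$ and $\delta(K)$ can be arbitrarily small, (14) gives $\liminf\ell_T\ge\sigma_3^2$. If $a$ is a function of $s$, continuity gives $L_T(K)=0$ for every admissible $K$. This proves (i).

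Suppose that $a$ is not a function of $s$. Then there is a regular level $\lambda_0$, with $H$ continuous on $s^{-1}(\lambda_0)$, at which the values $a(\omega_j)$ are not all equal. Group the indices according to these values. Some group $J$ has at most $m/2$ members. Fix $j\in J$.

On a small admissible interval $I$ around $\lambda_0$, we have $|a(\omega_j)-a(\omega_l)|\ge c$ for all $l\notin J$. By Lemma 1(b), $\sum_{l\notin J}q_{kl}\ge c$ whenever $\lambda_k\in I$. Hence

$$L_T(I)\ge\frac cT\sum_{\lambda_k\in I}q_{kj},$$

and the right side has a positive limit by Lemma 3. Since $L_T(K)\ge L_T(I)$ for $K\supset I$, letting $\delta(K)\to0$ in (14) proves (ii). ∎

*Proof of Theorem 2.* If $s$ is nonincreasing, then $m=1$ at every regular level. Every even weight is then a function of $s$, so (i) follows from Theorem 1.

Otherwise $s$ has a local maximum at some $\omega_*>0$ with $\lambda_*=s(\omega_*)>0$. By (A.2), this is an isolated critical point. All levels slightly below $\lambda_*$ are regular and have the same $m$. As $\lambda\uparrow\lambda_*$, two consecutive frequencies $\omega_j<\omega_{j+1}$ tend to $\omega_*$. The others remain bounded and stay away from $\omega_*$. By (2),

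$$S_{j,j+1}^2=\frac{4\omega_j\omega_{j+1}}{(\omega_j+\omega_{j+1})^2}\prod_{l\ne j,j+1}\frac{(w_j+w_l)(w_{j+1}+w_l)}{(w_j-w_l)(w_{j+1}-w_l)}\longrightarrow1,$$

because $w_j$ and $w_{j+1}$ tend to opposite values.

Given $\epsilon_0>0$, we can therefore choose a regular interval $I$ just below $\lambda_*$ on which row $j$ of $S$ is within $\epsilon_0$ of plus or minus the $(j+1)$th coordinate vector. If $Sx=\bar x$ and $\|x\|=1$, then $\big||x_j|-|x_{j+1}|\big|\le\epsilon_0$. Thus

$$(|x_j|^2-|x_{j+1}|^2)^2\le2\epsilon_0^2(|x_j|^2+|x_{j+1}|^2). \tag{18}$$

Let $g$ be a nonzero continuous function supported in $I$. Define $a(\omega)=g\{s(\omega)\}s'(|\omega|)$ when $|\omega|\in\omega_j(I)\cup\omega_{j+1}(I)$, and $a(\omega)=0$ otherwise. Then $a(\omega_j)=g/v_j$ and $a(\omega_{j+1})=-g/v_{j+1}$, so

$$\sigma_2^2=\frac2\pi\int_I\lambda^2g^2\Big(\frac1{v_j}+\frac1{v_{j+1}}\Big)d\lambda>0,\qquad \bar a_k=g(\lambda_k)\frac{|x_{kj}|^2-|x_{k,j+1}|^2}{\tau_k}.$$

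We have $|x_{kl}|^2/\tau_k\le1/v_l$ and $1/\tau_k=\sum_lq_{kl}/v_l$. With (18), these give

$$\bar a_k^2\le2\epsilon_0^2\,g^2\Big(\frac1{v_j}+\frac1{v_{j+1}}\Big)\sum_{l=1}^m\frac{q_{kl}}{v_l}.$$

Also $\bar a_k=0$ for $\lambda_k\in K\setminus I$. Apply Lemma 3 to each $l$ and let $\delta(K)\to0$ in (13). We obtain $\limsup R_T^2\le2m\epsilon_0^2$. Since $\epsilon_0$ is arbitrary, (ii) follows. ∎

### A.4. Proofs of Theorems 4(ii) and 3

*Proof of Theorem 4(ii).* We follow the averaging idea of [2,3,6]. Since (6) is only an approximate equation, and is only a necessary condition, we first prove an upper bound. Lemma 3 then turns it into an equality.

*Step 1: equidistribution.* Let $n\in\mathbb Z^m$ be nonzero. By (A.3), the derivative $-n^\top v(\lambda)$ of $n^\top w(\lambda)$ is nonzero almost everywhere. So $n^\top w$ maps Lebesgue measure on $I$ to an absolutely continuous measure. The Riemann–Lebesgue lemma gives $\int_Ig\,e^{\mathrm in^\top\theta_T}d\lambda\to0$ for continuous $g$.

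Hence the image of Lebesgue measure under $\lambda\mapsto(\lambda,\theta_T(\lambda)\bmod2\pi)$ converges weakly to the product of Lebesgue measure and the law of $\Theta$. Also, with $V=\operatorname{diag}(v_j)$,

$$W_T(\lambda+u/T)=e^{-\mathrm iuV}W_T(\lambda)+o(1) \tag{19}$$

uniformly for $|u|\le1$, as long as both levels lie in $I$.

*Step 2: separation.* There is $c_0>0$ such that, for large $T$ and $k\ne k'$ with eigenvalues in $I$,

$$T|\lambda_k-\lambda_{k'}|+\min_{|z|=1}\|x_k-zx_{k'}\|\ge c_0. \tag{20}$$

To see this, suppose that the left side is at most $c$, with the minimum attained at $z$. Apply $S(\lambda_k)$, use the first identity in (6), and conjugate. This gives $\|x_k-\bar zx_{k'}\|\le c+o(1)$. So $z$ is within $Cc+o(1)$ of $\pm1$. Then (7) gives $\|\psi_k\mp\psi_{k'}\|_2\le Cc+o(1)$, which contradicts orthonormality when $c$ is small.

By (20) and compactness of the unit sphere, an interval of length $2/T$ contains at most a constant number $N_0$ of the $\lambda_k\in I$. We may therefore discard eigenvalues within $1/T$ of the endpoints of $I$.

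*Step 3: small gaps are rare.* Let $\Delta(\lambda,\theta)$ be the smallest distance between two eigenvalues of $W(\lambda,\theta)^2$, counted with multiplicity. Set $\Delta=2$ if $m=1$. Fix $\delta\in(0,1)$, and call $k$ *bad* if $\Delta\{\lambda_k,\theta_T(\lambda_k)\}<\delta$.

The eigenvalues of a unitary matrix are Lipschitz in the matrix, by the Hoffman–Wielandt inequality. Let $k$ be bad, $T$ large and $|\lambda-\lambda_k|\le\delta/T$. By (6) and (19), the point $(\lambda,\theta_T(\lambda))$ lies in the closed set

$$\mathcal E_\delta=\{\Delta\le C\delta,\text{ and }W^2\text{ has an eigenvalue within }C\delta\text{ of }1\}.$$

Adding a common uniform phase to all coordinates of $\Theta$ preserves its law. It leaves $\Delta$ and the eigenvectors unchanged, and rotates the eigenvalues uniformly. Therefore

$$\Pr\{(\lambda,\Theta)\in\mathcal E_\delta\}\le C'\delta\,\Pr\{\Delta(\lambda,\Theta)\le C\delta\}.$$

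The intervals $|\lambda-\lambda_k|\le\delta/T$ overlap at most $N_0$ times. Step 1 and the portmanteau theorem now give

$$\limsup\frac{\#\{k\text{ bad}\}}T\le C''\int_I\Pr\{\Delta(\lambda,\Theta)\le C\delta\}\,d\lambda. \tag{21}$$

The right side tends to zero as $\delta\downarrow0$, by Lemma 1(c).

*Step 4: the remaining indices.* Let $\Psi\ge0$, and let $\epsilon$ be small relative to $\delta$. Write each eigenvalue of $W$ as $\pm e^{\mathrm i\phi}$ with $-\pi/2<\phi\le\pi/2$.

Consider the closed set on which $\Delta\ge\delta/2$ and some eigenvalue has $|\phi|\le\epsilon$. On this set that eigenvalue is unique and simple. Define $h_\epsilon(\lambda,\theta)=\tau(x)\Psi\{\lambda,q(x)\}$ there, where $x$ is the corresponding unit eigenvector, and put $h_\epsilon=0$ elsewhere. This function is bounded and upper semicontinuous. Under a common uniform phase, each eigenvalue has $|\phi|\le\epsilon$ with probability $2\epsilon/\pi$. By Step 1,

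$$\limsup\int_Ih_\epsilon\{\lambda,\theta_T(\lambda)\}\,d\lambda\le2\epsilon\,\mathcal L(\Psi). \tag{22}$$

Suppose that $k$ is not bad. By (6), $x_k$ is within $o(1)$ of a unit eigenvector of $W_T(\lambda_k)$ with $\phi=o(1)$. Apply first-order perturbation theory for a simple eigenvalue to (19). For large $T$ and $|u|\le\epsilon/\tau_k$, the matrix $W_T(\lambda_k+u/T)$ has $\Delta\ge\delta/2$. It also has a unit eigenvector $x$, with phase $\phi$, such that

$$\|x-x_k\|\le C_\delta\epsilon,\qquad |\phi+u\tau_k|\le C_\delta\epsilon^2.$$

Consequently, on the interval

$$J_k=\{\lambda:|\lambda-\lambda_k|\le(\epsilon-C_\delta\epsilon^2)/(T\tau_k)\}$$

we have $h_\epsilon\{\lambda,\theta_T(\lambda)\}\ge\tau_k\{\Psi(\lambda_k,q_k)-\varrho\}$. Here $\varrho$ does not depend on $k$ or on large $T$, and $\varrho\to0$ as $\epsilon\downarrow0$ for fixed $\delta$.

These intervals are disjoint when $\epsilon$ is small. Indeed, at a common point of $J_k$ and $J_{k'}$, both $x_k$ and $x_{k'}$ would be close to the same eigenvector up to phase, contradicting (20). Hence

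$$\frac{2(\epsilon-C_\delta\epsilon^2)}T\sum_{k\text{ not bad}}\{\Psi(\lambda_k,q_k)-\varrho\}\le\int_Ih_\epsilon\{\lambda,\theta_T(\lambda)\}\,d\lambda.$$

Let $T\to\infty$, then $\epsilon\downarrow0$, and then $\delta\downarrow0$. By (21) and (22),

$$\limsup\frac1T\sum_{\lambda_k\in I}\Psi(\lambda_k,q_k)\le\mathcal L(\Psi)\qquad\text{for all continuous }\Psi\ge0.$$

For $\Psi=1$, Lemma 3 gives convergence to $\pi^{-1}\int_I\sum_jv_j$. This equals $\mathcal L(1)$, because $\sum_x\tau(x)=\operatorname{tr}V$. For a general continuous $\Psi$, apply the upper bound to $\|\Psi\|_\infty+\Psi$ and $\|\Psi\|_\infty-\Psi$. ∎

*Proof of Theorem 3.* We have $\tau(x)q_j(x)q_l(x)=v_jv_l|x_j|^2|x_l|^2/\tau(x)$. By Theorem 4(ii), $L_T(K)$ therefore converges to the integral in (3) restricted to $K$. Let $K$ increase to a set of full measure in $\Lambda$. Then (14) and monotone convergence prove (3).

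For $m=2$, formula (2) gives

$$S=\begin{pmatrix}-r_0&t_0\\t_0&r_0\end{pmatrix},\qquad r_0=\frac{\omega_2-\omega_1}{\omega_1+\omega_2},\qquad t_0=\frac{2\sqrt{\omega_1\omega_2}}{\omega_1+\omega_2}.$$

Put $\vartheta=(\Theta_1-\Theta_2)/2$. Up to a unimodular factor, $W$ is $-\mathrm ir_0\sin\vartheta$ times the identity plus the Hermitian matrix

$$\begin{pmatrix}-r_0\cos\vartheta&t_0e^{\mathrm i\vartheta}\\t_0e^{-\mathrm i\vartheta}&r_0\cos\vartheta\end{pmatrix}.$$

Its two unit eigenvectors have $|x_1|^2-|x_2|^2=\pm y$, where $y^2=r_0^2\cos^2\vartheta/(r_0^2\cos^2\vartheta+t_0^2)$. Thus

$$\sum_x\frac{|x_1|^2|x_2|^2}{\tau(x)}=\frac{(1-y^2)(v_1+v_2)}{(v_1+v_2)^2-y^2(v_1-v_2)^2}=\frac{t_0^2(v_1+v_2)}{t_0^2(v_1+v_2)^2+4v_1v_2r_0^2\cos^2\vartheta}.$$

Using $\mathrm E(c_1+c_2\cos^2\vartheta)^{-1}=\{c_1(c_1+c_2)\}^{-1/2}$, we obtain

$$\kappa_{12}^{-2}=(v_1+v_2)^2+v_1v_2\frac{(\omega_2-\omega_1)^2}{\omega_1\omega_2}.$$

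This is (4). ∎

### A.5. Proofs of the remaining results

*Proof of Corollary 1.* Condition (A.2) holds because $s$ is analytic and nonconstant, and $\{s\ge\epsilon\}$ is compact.

Suppose that (A.3) fails. Then $v_2=cv_1$, for some rational $c>0$, on a subset of positive measure of a regular interval with $m=2$. By analyticity this holds on the whole interval. The derivatives of $\omega_1$ and $\omega_2$ have opposite signs, so $\omega_2=c'-c\omega_1$ with $c'>0$. Analytic continuation gives $s(\omega)=s(c'-c\omega)$ on $\mathbb R$, and integrating shows that $c=1$. Since $s$ is even, it is periodic. This contradicts integrability. ∎

*Proof of Corollary 2.* The only critical points in $\{s>0\}$ are $\pm\omega_0$, so (A.2) holds. At every regular level, $m=2$ and $\omega_1\omega_2=\omega_0^2$. Differentiating gives $v_1/v_2=\omega_1/\omega_2=(\omega_1/\omega_0)^2$. This ratio is strictly increasing in $\lambda$, so (A.3) holds. By (4),

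$$v_2\kappa_{12}=\frac{\omega_2}{\{2(\omega_1^2+\omega_2^2)\}^{1/2}}=\{2+2(\omega_1/\omega_0)^4\}^{-1/2}.$$

Now substitute $a=1_{\{|\omega|<\omega_0\}}$ and $v_1\,d\lambda=d\omega_1$ in (3). The bounds follow because $1/2<v_2\kappa_{12}<1/\sqrt2$. ∎

*Proof of Corollary 3.* Let $D=M_T-\Pi_TM_T$. After projection onto $\mathcal A_T$, the residuals of $\boldsymbol z$ and $Y-\boldsymbol z^\top\boldsymbol\alpha$ are $\boldsymbol cD+\boldsymbol e$ and $D+\varepsilon$. The bias is therefore $(\Sigma+\ell_T\boldsymbol c\boldsymbol c^\top)^{-1}\ell_T\boldsymbol c$. The Sherman–Morrison formula and Theorem 1 complete the proof. ∎

*Proof of Proposition 1.* Let $h$ be a smooth even function with compact support. The centered version $M_T^h$ of $T^{-1/2}\int_0^TX\,(h*X)$ is a quadratic feature with weight $\hat h$. The variance calculation in Lemma 4 uses only (A.1), and gives

$$\operatorname{var}(M_T-M_T^h)\to\frac1\pi\int(a-\hat h)^2s^2\,d\omega.$$

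This limit can be made arbitrarily small by the choice of $h$.

Let $X^e$ be the even $2T$-periodic extension of $X$ from $[0,T]$. Let $\xi_n^{\rm c}$ be the coefficients of $X$ in the orthonormal cosine basis of $L^2[0,T]$. Then

$$\int_0^TX\,(h*X^e)=\sum_{n\ge0}\hat h(\pi n/T)\,(\xi_n^{\rm c})^2,$$

which is additive in the cosine coefficients. The functions $h*X^e$ and $h*X$ agree on $[0,T]$ except on two end intervals of fixed length. Replacing one with the other thus changes $M_T^h$ by $O(T^{-1/2})$ in $L^2$ norm. ∎

## References

[1] M.A. Arcones, Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors, Ann. Probab. 22 (1994) 2242–2274.

[2] F. Barra, P. Gaspard, On the level spacing distribution in quantum graphs, J. Stat. Phys. 101 (2000) 283–319.

[3] G. Berkolaiko, B. Winn, Relationship between scattering matrix and spectrum of quantum graphs, Trans. Amer. Math. Soc. 362 (2010) 6261–6277.

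[4] J.M. Bogoya, A. Böttcher, S.M. Grudsky, E.A. Maximenko, Eigenvectors of Hermitian Toeplitz matrices with smooth simple-loop symbols, Linear Algebra Appl. 493 (2016) 606–637.

[5] P. Breuer, P. Major, Central limit theorems for non-linear functionals of Gaussian fields, J. Multivariate Anal. 13 (1983) 425–441.

[6] Y. Colin de Verdière, Semi-classical measures on quantum graphs and the Gauß map of the determinant manifold, Ann. Henri Poincaré 16 (2015) 347–364.

[7] P. Deift, A. Its, I. Krasovsky, Eigenvalues of Toeplitz matrices in the bulk of the spectrum, Bull. Inst. Math. Acad. Sin. (N.S.) 7 (2012) 437–461.

[8] M.E. Fisher, A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc. 54 (1958) 417–425.

[9] U. Grenander, G. Szegő, Toeplitz Forms and Their Applications, University of California Press, Berkeley, 1958.

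[10] H.-G. Müller, Y. Wu, F. Yao, Continuously additive models for nonlinear functional regression, Biometrika 100 (2013) 607–622.

[11] H.-G. Müller, F. Yao, Functional additive models, J. Amer. Statist. Assoc. 103 (2008) 1534–1544.

[12] M. Rosenblum, A concrete spectral theory for self-adjoint Toeplitz operators, Amer. J. Math. 87 (1965) 709–718.

[13] P. Sang, R.A. Lockhart, J. Cao, Sparse estimation for functional semiparametric additive models, J. Multivariate Anal. 168 (2018) 105–118.

[14] A.V. Sobolev, D. Yafaev, On spectral analysis of self-adjoint Toeplitz operators, arXiv:1906.07075.

[15] M. Unser, On the approximation of the discrete Karhunen–Loève transform for stationary processes, Signal Process. 7 (1984) 231–249.

[16] J.-L. Wang, J.-M. Chiou, H.-G. Müller, Review of functional data analysis, arXiv:1507.05135.

[17] R.K.W. Wong, Y. Li, Z. Zhu, Partially linear functional additive models for multivariate functional data, J. Amer. Statist. Assoc. 114 (2019) 406–418.

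[18] D.C. Youla, The solution of a homogeneous Wiener–Hopf integral equation occurring in the expansion of second-order stationary random functions, IRE Trans. Inform. Theory 3 (1957) 187–193.

[19] Y.-F. Zang, Y. He, C.-Z. Zhu, et al., Altered baseline brain activity in children with ADHD revealed by resting-state functional MRI, Brain Dev. 29 (2007) 83–91.

[20] H. Zhu, F. Yao, H.H. Zhang, Structured functional additive regression in reproducing kernel Hilbert spaces, J. R. Stat. Soc. Ser. B Stat. Methodol. 76 (2014) 581–603.

[21] On dominant eigenvectors of Toeplitz covariance matrices, preprint, arXiv:2612.41330.
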